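# A One-Potential Proof of the Bandit Regret Bound for Real-Time Energy Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given for the $O(T^{3/4})$ regret bound of Kim and Giannakis on real-time pricing with bandit feedback. The costs are bounded and Lipschitz, and each is a bounded convex quadratic loss plus a fixed convex regularizer. The price set is compact and convex, with the origin in its interior. The adversary is adaptive, but fixes each loss before the current random perturbation is drawn. With the regularizer placed inside the potential function, one telescoping inequality replaces the surrogate losses and the mirror descent theorem of the original analysis. The algorithm and its parameters are unchanged, and the constants are explicit. A few more lines bound the expected regret against the best prices for the realized losses. An example shows that the timing assumption cannot be dropped.**

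## I. Introduction

A utility that adjusts prices to flatten demand may observe only the aggregate response of its customers. Kim and Giannakis [1] treated this task as online convex optimization (OCO) with bandit feedback. Their algorithm perturbs one price per round and handles a sparsity-promoting regularizer by a proximal step. Their main result [1, Prop. 2] is an $O(T^{3/4})$ bound on its regret over $T$ rounds, for bounded convex quadratic losses and Lipschitz costs.

That result builds on two lines of work. Online gradient descent was analyzed in [2] and extended to one-point feedback in [3]. Regularized costs were treated in [4] by composite objective mirror descent (COMID), whose analysis uses a subgradient optimality condition, the three-point identity, and the Fenchel–Young inequality. The proof in [1] constructs random surrogate losses, applies the COMID theorem to them, and returns to the true costs by two observations from [3]. A variant with spherical perturbations was developed in [5], again on top of the COMID bound. For proximal online gradient descent, a bound allowing any initial value of the regularizer was given in [6]. More recently, high-probability bounds without Lipschitz continuity were obtained in [7] for spherical perturbations and no proximal term.

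In the present work, the detour through surrogate losses and mirror descent is removed. The update is viewed as a gradient step followed by a proximal step, and progress is measured by the regularizer plus a squared distance. The proximal step is covered by a single comparison along a segment, and the gradient step by expanding a square. No Bregman divergence, subgradient of the regularizer, or Fenchel–Young inequality is needed, and no result from the literature is invoked. The normalization of the regularizer required in [1, Lemma 2] also disappears.

The individual ingredients are known, and the contribution is the shorter route through them. The proximal inequality in Lemma 1 below is classical. It is stated in [8, Prop. 2.1(b)], where the same splitting into two steps is used for incremental methods. The potential-function style follows [2] and [9]. The direct use of unbiased gradients and the shrinking of the feasible set come from [3], while the gradient estimate and its unbiasedness come from [1].

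One point in the statement of [1, Prop. 2] needs correction. Its list of "previous" query points, on which the loss may depend, includes the current one. Read literally, this makes the claim false (Remark 2). The bound is proved here for losses that may depend on everything preceding the current perturbation, as the unbiasedness argument in [1] also requires.

Sec. II recalls the pricing problem, and Sec. III introduces the adversary model and the potential. The results are stated in Sec. IV and summarized in Sec. V. The proofs occupy the Appendix.

## II. Problem Formulation

In slot $t=1,\dots,T$, a utility announces price adjustments $\mathbf p\in\mathcal P\subset\mathbb R^K$ for $K$ customers. In the model of [1], the resulting load is $\ell^t(\mathbf p):=l^t-\langle\boldsymbol\theta^t,\mathbf p\rangle$, where the base load $l^t$ and the elasticities $\boldsymbol\theta^t$ are unknown. The cost of the slot is

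$$c^t(\mathbf p):=\phi^t(\mathbf p)+r(\mathbf p).\tag{1}$$

Here $\phi^t(\mathbf p)=\frac12(\ell^t(\mathbf p)-m^t)^2$ measures the deviation from the running average load $m^t$, and $r(\mathbf p)=\lambda\|\mathbf p\|_1+\frac\mu2\|\mathbf p\|^2$ encourages sparse and fair prices. Only the value of $\phi^t$ at the announced prices is observed.

As in [1, Prop. 2], the analysis applies to any convex polynomials $\phi^t$ of degree at most two and any convex $r$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $\mathbf e_k$ is the $k$-th coordinate vector.

## III. Online Convex Optimization Approach

### A. Adversary and Regret

In round $t$, the utility draws a pair $(k^t,\epsilon^t)$ and uses it to form the announced prices $\tilde{\mathbf p}^t$. Let $\mathcal H^t$ denote the history consisting of $\phi^1,\dots,\phi^t$ and the draws of rounds $1,\dots,t-1$. The adversary is *adaptive* in the following sense.

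**(A)** *The pair $(k^t,\epsilon^t)$ is uniform on $\{1,\dots,K\}\times\{-1,1\}$ and independent of $\mathcal H^t$.*

Thus $\phi^t$ may depend on $\tilde{\mathbf p}^1,\dots,\tilde{\mathbf p}^{t-1}$, on the unperturbed iterates up to and including round $t$, and on the adversary's own randomness. Oblivious adversaries are a special case. The regret studied in [1] is

$$R(T):=\mathbb E\Big[\sum_{t=1}^Tc^t(\tilde{\mathbf p}^t)\Big]-\min_{\mathbf p\in\mathcal P}\mathbb E\Big[\sum_{t=1}^Tc^t(\mathbf p)\Big].\tag{2}$$

### B. A Potential for Composite Objectives

Given an iterate $\mathbf p^t$, a gradient estimate $\mathbf g^t$, and a step size $\eta>0$, the update of [1] minimizes $\eta\langle\mathbf g^t,\mathbf p\rangle+\frac12\|\mathbf p-\mathbf p^t\|^2+\eta r(\mathbf p)$. By completing the square, this is the same as minimizing

$$r(\mathbf p)+\frac1{2\eta}\|\mathbf p-\mathbf y^t\|^2,\qquad \mathbf y^t:=\mathbf p^t-\eta\mathbf g^t.\tag{3}$$

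For a comparison point $\mathbf u$, define the potential

$$V(\mathbf p):=r(\mathbf p)-r(\mathbf u)+\frac1{2\eta}\|\mathbf p-\mathbf u\|^2.\tag{4}$$

It will be seen that $V(\mathbf p^{t+1})\le\|\mathbf y^t-\mathbf u\|^2/(2\eta)$. The right side involves $\mathbf p^t$ but not $\mathbf p^{t+1}$. Expanding it therefore evaluates the loss and the regularizer at the same iterate, and leaves no cross term between $\mathbf g^t$ and $\mathbf p^{t+1}$ to be estimated.

## IV. Real-Time Price Setting With Bandit Feedback

The algorithm of [1] is listed in Table I. Its parameters are $\delta>0$, $\eta>0$, and $\alpha\in(0,1)$.

**TABLE I. The bandit pricing algorithm of [1].**

| Line | Step |
|---|---|
| 1 | Start from $\mathbf p^1=\mathbf 0$, and repeat lines 2–4 for $t=1,\dots,T$. |
| 2 | Draw $(k^t,\epsilon^t)$ and announce $\tilde{\mathbf p}^t=\mathbf p^t+\delta\epsilon^t\mathbf e_{k^t}$. |
| 3 | Observe $\phi^t(\tilde{\mathbf p}^t)$ and form $\mathbf g^t=(K/\delta)\,\epsilon^t\phi^t(\tilde{\mathbf p}^t)\,\mathbf e_{k^t}$. |
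| 4 | Let $\mathbf p^{t+1}$ minimize (3) over $(1-\alpha)\mathcal P$. |

The following is [1, Prop. 2], with explicit constants.

**Proposition 1:** *Let $\mathcal P$ be compact and convex, with $\rho_{\rm in}\mathbb B\subset\mathcal P\subset\rho_{\rm out}\mathbb B$ and $\rho_{\rm in}>0$. Let $r$ be convex on $\mathcal P$, and let $\phi^1,\dots,\phi^T$ be convex polynomials of degree at most two, chosen subject to* (A). *Suppose that, on $\mathcal P$ and for every $t$, $|\phi^t|\le C$, $|c^t|\le C$, and $c^t$ is $L$-Lipschitz, where $C>0$. Put*

$$M:=L+2C/\rho_{\rm in},\qquad\Gamma:=\sqrt{\rho_{\rm out}CKM},\qquad\Delta:=r(\mathbf 0)-\min_{\mathcal P}r,$$

*and choose the parameters as in* [1, (23)–(25)], *namely*

$$\delta=\frac{\Gamma}{M}T^{-1/4},\qquad\alpha=\frac{\delta}{\rho_{\rm in}},\qquad\eta=\frac{\rho_{\rm out}^2}{\Gamma}T^{-3/4}.\tag{5}$$

*Let $T$ be large enough that $\alpha<1$, as the algorithm requires. Then every $\tilde{\mathbf p}^t$ lies in $\mathcal P$, and*

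$$R(T)\le2\Gamma T^{3/4}+\Delta.\tag{6}$$

*Proof:* See Appendix.

The function $r=c^1-\phi^1$ is continuous, so the minima in line 4 and in $\Delta$ are attained. Moreover, $|r|\le2C$ and $\Gamma\ge\sqrt2\,C$ give $\Delta\le4C\le3\Gamma$. Hence $R(T)\le5\Gamma T^{3/4}$ in all cases. For the pricing regularizer of Sec. II, $\Delta=0$.

The same argument allows the comparison prices to be chosen after the losses are realized. This is a stronger guarantee against an adaptive adversary.

**Proposition 2:** *Under the hypotheses of Proposition 1,*

$$\mathbb E\Big[\sum_{t=1}^Tc^t(\tilde{\mathbf p}^t)-\min_{\mathbf p\in\mathcal P}\sum_{t=1}^Tc^t(\mathbf p)\Big]\le3\Gamma T^{3/4}+\Delta.\tag{7}$$

*Proof:* See Appendix.

**Remark 1.** The bound is printed in [1] as $O(\Gamma^2T^{3/4})$. This follows from (6) for any fixed problem data, and with an absolute constant whenever $\Gamma\ge1$. The correct scale is $\Gamma$. Indeed, take $\mathcal P=\mathbb B$, $\phi^t=0$, and $r(\mathbf p)=s\|\mathbf p\|$, with $C=L=s>0$ and $\rho_{\rm in}=\rho_{\rm out}=1$. Then $\mathbf p^t=\mathbf 0$ for all $t$, and $R(T)=s\delta T=\Gamma T^{3/4}/3$. Thus (6) is attained up to a factor of six. Letting $s\to0$ shows that no bound proportional to $\Gamma^2$ holds with an absolute constant.

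**Remark 2.** Regret can be linear if $\phi^t$ is allowed to depend on $\tilde{\mathbf p}^t$. Take $\mathcal P=[-1,1]^2$ and $r=0$. Let $\phi^t(\mathbf p)=p_j^2-2p_j$, where $j$ is a coordinate in which $\tilde{\mathbf p}^t$ vanishes. Such a coordinate exists when $\mathbf p^t=\mathbf 0$, and then $\phi^t(\tilde{\mathbf p}^t)=0$ and $\mathbf p^{t+1}=\mathbf 0$. By induction, the algorithm pays $0$ in every round, whereas $\mathbf p=(1,1)$ pays $-1$. Hence $R(T)\ge T$, although all hypotheses other than (A) hold with $C=3$ and $L=4$.

**Remark 3.** The pricing loss of Sec. II does depend slightly on the current prices, through $m^t=(1-1/t)m^{t-1}+\ell^t(\tilde{\mathbf p}^t)/t$, where $m^0=0$. This costs only a logarithmic term. Suppose that $\ell^t$ is fixed before the draw of round $t$, and that $|\ell^t|\le\Lambda$ on $\mathcal P$. The losses

$$\hat\phi^t(\mathbf p):=\tfrac12(1-1/t)^2\big(\ell^t(\mathbf p)-m^{t-1}\big)^2$$

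then satisfy (A). The residuals $\ell^t(\mathbf p)-m^t$ and $(1-1/t)(\ell^t(\mathbf p)-m^{t-1})$ have magnitude at most $2\Lambda$, and they differ by $(\ell^t(\mathbf p)-\ell^t(\tilde{\mathbf p}^t))/t$. Therefore $\hat\phi^t(\tilde{\mathbf p}^t)=\phi^t(\tilde{\mathbf p}^t)$, so the algorithm runs identically on both sequences, and $|\hat\phi^t-\phi^t|\le4\Lambda^2/t$ on $\mathcal P$. With $C$ and $L$ valid for $\hat\phi^t$ and $\hat\phi^t+r$, the bounds (6) and (7) hold for the original pricing costs after adding $4\Lambda^2(1+\ln T)$.

## V. Conclusion

The bandit regret bound of [1] has been derived from one potential function, for bounded quadratic losses, Lipschitz costs, and an adversary that moves before the current perturbation is drawn. The proof needs no general regret theorem and no normalization of the regularizer. Since its main inequality holds along every sample path, it also bounds the expected regret against the best prices for the realized losses.

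## Appendix

The proximal step is handled by the following classical inequality (cf. [8, Prop. 2.1(b)]).

**Lemma 1:** *Let $r$ be convex on a convex set $\mathcal Q$, and let $\mathbf q$ minimize $F(\mathbf p):=r(\mathbf p)+\|\mathbf p-\mathbf y\|^2/(2\eta)$ over $\mathcal Q$. Then, for every $\mathbf u\in\mathcal Q$, the potential* (4) *satisfies $V(\mathbf q)\le\|\mathbf y-\mathbf u\|^2/(2\eta)$.*

*Proof:* For $0<s<1$, minimality, convexity of $r$, and expansion of the square give

$$F(\mathbf q)\le F\big((1-s)\mathbf q+s\mathbf u\big)\le(1-s)F(\mathbf q)+sF(\mathbf u)-\frac{s(1-s)}{2\eta}\|\mathbf q-\mathbf u\|^2.$$

Subtract $(1-s)F(\mathbf q)$, divide by $s$, and let $s\to0$. This yields $F(\mathbf q)+\|\mathbf q-\mathbf u\|^2/(2\eta)\le F(\mathbf u)$. The claim follows because $F(\mathbf q)\ge r(\mathbf q)$. ■

*Proof of Proposition 1:* Each point $\mathbf p^t\pm\delta\mathbf e_k$ lies in $(1-\alpha)\mathcal P+\alpha\rho_{\rm in}\mathbb B\subset\mathcal P$. Hence $\tilde{\mathbf p}^t\in\mathcal P$ and $\|\mathbf g^t\|\le G:=CK/\delta$. Since $\mathbf p^t$ is determined by $\mathcal H^t$ and central differences are exact for quadratics, (A) gives

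$$\mathbb E[\mathbf g^t\mid\mathcal H^t]=\sum_{k=1}^K\frac{\phi^t(\mathbf p^t+\delta\mathbf e_k)-\phi^t(\mathbf p^t-\delta\mathbf e_k)}{2\delta}\,\mathbf e_k=\nabla\phi^t(\mathbf p^t).\tag{8}$$

Write $\mathbf n^t:=\mathbf g^t-\nabla\phi^t(\mathbf p^t)$. Fix $\mathbf p^*\in\mathcal P$, and take $\mathbf u:=(1-\alpha)\mathbf p^*$ in (4). Apply Lemma 1 with $\mathcal Q=(1-\alpha)\mathcal P$, expand the square, and use the convexity of $\phi^t$:

$$\begin{aligned}V(\mathbf p^{t+1})&\le\frac1{2\eta}\|\mathbf p^t-\eta\mathbf g^t-\mathbf u\|^2\\&=V(\mathbf p^t)+r(\mathbf u)-r(\mathbf p^t)+\langle\mathbf g^t,\mathbf u-\mathbf p^t\rangle+\frac\eta2\|\mathbf g^t\|^2\\&\le V(\mathbf p^t)+c^t(\mathbf u)-c^t(\mathbf p^t)+\langle\mathbf n^t,\mathbf u-\mathbf p^t\rangle+\frac\eta2G^2.\end{aligned}\tag{9}$$

Lipschitz continuity gives $c^t(\tilde{\mathbf p}^t)\le c^t(\mathbf p^t)+\delta L$. Convexity gives $c^t(\mathbf u)\le(1-\alpha)c^t(\mathbf p^*)+\alpha c^t(\mathbf 0)\le c^t(\mathbf p^*)+2\alpha C$. These two errors add up to $\delta M$. Since $V(\mathbf 0)-V(\mathbf p^{T+1})\le\Delta+\rho_{\rm out}^2/(2\eta)$, summing (9) yields

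$$\sum_{t=1}^T\big[c^t(\tilde{\mathbf p}^t)-c^t(\mathbf p^*)\big]\le\Delta+\frac{\rho_{\rm out}^2}{2\eta}+\frac{\eta G^2T}{2}+\delta MT+\sum_{t=1}^T\langle\mathbf n^t,\mathbf u-\mathbf p^t\rangle.\tag{10}$$

By (5), $G=\Gamma T^{1/4}/\rho_{\rm out}$, and the three terms after $\Delta$ equal $\frac12\Gamma T^{3/4}$, $\frac12\Gamma T^{3/4}$, and $\Gamma T^{3/4}$. By (8), the last sum has mean zero. Taking expectations and maximizing over $\mathbf p^*$ proves (6). ■

*Proof of Proposition 2:* On every sample path, (10) holds for all $\mathbf p^*\in\mathcal P$ at once. Its last sum is at most $\rho_{\rm out}\|\sum_t\mathbf n^t\|-\sum_t\langle\mathbf n^t,\mathbf p^t\rangle$. This expression does not involve $\mathbf p^*$, and its second part has mean zero. By (8), the $\mathbf n^t$ are martingale differences with $\mathbb E\|\mathbf n^t\|^2\le\mathbb E\|\mathbf g^t\|^2\le G^2$. The standard second-moment estimate therefore gives

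$$\rho_{\rm out}\,\mathbb E\Big\|\sum_{t=1}^T\mathbf n^t\Big\|\le\rho_{\rm out}\Big(\sum_{t=1}^T\mathbb E\|\mathbf n^t\|^2\Big)^{1/2}\le\rho_{\rm out}G\sqrt T=\Gamma T^{3/4}.$$

Maximizing (10) over $\mathbf p^*$ and then taking expectations proves (7). ■
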